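# The Price of Positivity: Lower Bounds for Density Models with Parallel Calls to an Unconstrained Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Moser Flow turns an unconstrained neural network into a function of integral one, using a single call to the network and its first derivatives. The model is universal, but it can be negative, so training needs a Monte Carlo penalty. We ask what it costs to guarantee nonnegativity and total mass at most one for all weights. On a closed manifold, no continuous formula in the derivatives of a network on a finite stencil can do this and be universal. For $d$-bit data we allow $q$ arbitrary parallel calls returning $b$ bits each, and a random seed that the network sees. For $q\le d$ and $b\ge(d+1)^3$ we determine the least worst-case excess log-loss up to an additive $O(\log d)$. For fixed $q$ and polynomial $b$ it lies asymptotically between $d/(2q+2)$ and $d/(2q)$ bits. An excess loss of one bit needs $\Theta(d/\log d)$ such calls, the order used by autoregressive models, while a signed finite-difference Moser Flow needs two. The lower bound also holds for real outputs and a finite convex loss, even with sequential calls.

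## 1 Introduction

A density must be nonnegative and normalized. Energy-based models obtain the first property from an unconstrained network, but leave the normalizing constant unknown. Moser Flow (Rozen et al., 2021) obtains the second. Following Moser (1965), it subtracts the divergence of a network from a prior density. The result integrates to one by Stokes' theorem, and it can approximate every continuous positive density on a closed connected orientable submanifold of Euclidean space.

Nonnegativity is then enforced by a penalty integrated over the whole manifold. Rozen et al. name the variance of this integral as an obstacle to working in high dimensions. A natural improvement would replace the divergence by a formula that is nonnegative as well as normalized. Such a formula might use higher derivatives, a few more network calls, or some global parameters.

We prove lower bounds for such formulas.

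- On a closed manifold, a nonnegative continuous formula on a $q$-point stencil, with mass at most one, gains at most $\log(q^2-q+1)$ bits over the prior in the worst case (Theorem 1). If the loss is finite and convex, finitely many bounded outputs computed from masked or coarsened inputs do not change this.
- On a set of $2^d$ points, $q$ arbitrary parallel calls with $b$-bit outputs leave a worst-case excess loss of roughly
$$\frac{(d-q\log b)_+^2}{2qd}\quad\text{bits}.$$
Theorem 2 gives the precise lower bound. Theorem 3 determines the optimum to within $O(\log d)$ for $q\le d$ and $b\ge(d+1)^3$, when a seed visible to the network is allowed.

These bounds hold for networks of unlimited size and with unlimited data. They show that allowing negative values is what lets Moser Flow use so few parallel calls. We also give two examples showing that the second bound fails if calls may be sequential and the loss is unrestricted, or if randomness may be hidden from the network.

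## 2 Preliminaries

**Heads.** A *head* is a fixed rule that computes a number $p_g(x)$ from a point $x$ and finitely many calls to a network $g$. The calls are *parallel* if their inputs do not depend on the answers to other calls. A head is *valid* if, for every network $g$, the function $p_g$ is nonnegative and has total mass at most one. This makes $-\log p_g(x)$ an achievable code length. Allowing mass below one only strengthens our lower bounds.

**Excess loss.** Logarithms are in base two, $z_+=\max\{z,0\}$, and $\log_+z=(\log z)_+$. We write $\mathrm{KL}(\mu\|p)=\mathbb E_\mu\log(\mu/p)$, also when $p$ is not normalized. The *excess loss* of a head on a class of targets is
$$\sup_\mu\ \inf_g\ \mathrm{KL}(\mu\|p_g).$$
A valid head that approximates every positive target uniformly has excess loss zero on these targets.

**Networks.** Softplus multilayer perceptrons (MLPs) interpolate arbitrary values on finite sets. They also approximate smooth functions uniformly on compact sets, together with any fixed number of derivatives (Pinkus, 1999). For the heads below, validity for all MLPs is therefore equivalent to validity for all smooth functions in Section 3, and for all tables of values in Section 4.

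**Example: Moser Flow.** Let $\mathcal M\subset\mathbb R^D$ be a closed submanifold with prior $\nu$, and let $P_x$ be the projection on $T_x\mathcal M$. The Moser head is
$$p_v=\nu-\operatorname{div}(Pv).\tag{1}$$
It reads $v$ and its first derivatives at $x$. Its integral is always one, but it is not valid because it can be negative. Its positive part is not valid either, because the mass can exceed one.

## 3 Positivity on manifolds

Let $\mathcal M$ be a closed smooth Riemannian manifold of dimension $n\ge1$, with a smooth positive probability density $\nu$.

### 3.1 Stencils and contexts

A *stencil* consists of $q\ge1$ smooth embeddings $\sigma_1,\dots,\sigma_q:\mathcal M\to\mathbb R^D$ with $\sigma_i(x)\ne\sigma_j(x)$ for all $x$ and $i\ne j$. For a smooth network $v:\mathbb R^D\to\mathbb R^w$, let $z_v(x)$ list the values and derivatives of $v$, up to a fixed order, at the points $\sigma_i(x)$.

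A *context* is a bounded Borel map $\tau:\mathcal M\to\mathbb R^D$ that, on an open set of full measure, is smooth with locally constant rank less than $n$. Examples are a constant map, rounding to a grid, and masking a coordinate of a torus. Given $r\ge0$ contexts and a second smooth network $c:\mathbb R^D\to[0,1]^w$, put
$$y_c(x)=\big(c(\tau_1(x)),\dots,c(\tau_r(x))\big).$$
We consider heads
$$p_{v,c}(x)=F\big(x,z_v(x),y_c(x)\big),\qquad F\text{ continuous}.\tag{2}$$
The Moser head has this form with $q=1$ and $r=0$.

### 3.2 Valid heads are not universal

**Theorem 1.** *Let the head (2) be valid. If $r>0$, assume also that $F>0$ and that $-\log F(x,\cdot,\cdot)$ is convex for every $x$. Then for every $\Lambda>1$, the excess loss on smooth probability densities with $0<\mu\le\Lambda\nu$ is at least*
$$\log\Lambda-\log(q^2-q+1).$$
*If $r=0$, all the functions $p_v$ lie below a single function of integral at most $q^2-q+1$.*

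The prior alone has excess loss $\log\Lambda$ on this class. With a one-point stencil, the network therefore gains nothing in the worst case, whereas (1) fits every target. If $q=1$, $r=0$ and the mass is always exactly one, the head does not depend on the network at all.

The proof is in the supplementary. Derivatives of a network can be prescribed almost freely outside a set of small volume. A signed head compensates on that small set, and a nonnegative head cannot.

## 4 Positivity at finite resolution

We next remove all geometric restrictions on the calls, and let the head depend on the resolution. The data space is a set $\mathcal X$ of $N=2^d$ points, $d\ge1$. It may be a partition of a manifold into cells of equal mass, or the set of $d$-bit strings.

### 4.1 Arbitrary parallel calls

Each $x\in\mathcal X$ has a list $a_1(x),\dots,a_q(x)$ of network inputs, which we call *addresses*. A network is any table $g$ assigning an output to each address, and
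$$p_g(x)=F\big(x,g(a_1(x)),\dots,g(a_q(x))\big).\tag{3}$$
A single real number can encode an entire distribution, so the outputs need some restriction. We treat two types of head.

- **Type B.** Each output has $b$ bits, including any derivatives that are read. The function $F$ is arbitrary.
- **Type C.** Each output lies in $\mathbb R^b$, and $g\mapsto p_g(x)$ is quasi-concave, meaning that its superlevel sets are convex. This holds whenever the log-loss is convex in the outputs.

We also allow a *visible seed* $s$, drawn from a finite set independently of the data. The addresses, $F$ and the network may all depend on $s$. Validity is required for each $s$, and the excess loss is $\sup_\mu\mathbb E_s\inf_g\mathrm{KL}(\mu\|p_{s,g})$, over all distributions $\mu$ on $\mathcal X$. The random ordering of Uria et al. (2014) is a seed of this kind.

**Example: finite-difference Moser Flow.** Identify $\mathcal X$ with $\mathbb Z/N\mathbb Z$ and set
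$$p_u(x)=\tfrac1N-\big(u(x+1)-u(x)\big).\tag{4}$$
This signed head sums to one for every $u$. It represents any $\mu$ through $u(x)=\sum_{0\le y<x}(1/N-\mu(y))$. With $(2d+2)$-bit outputs it represents a probability vector within divergence $\log\frac N{N-1}$ of any target (Supplementary C). So two calls suffice if nonnegativity need not be guaranteed.

### 4.2 The lower bound

**Theorem 2.** *Every valid head of type B or C with $q$ parallel calls, with or without a visible seed, has excess loss at least*
$$\frac{\big(d-q\log(10dq^2b)\big)_+^2}{2(q+1)d}-5.\tag{5}$$
*The bound also holds for $q$ sequential calls to a finite address set with outputs in $\mathbb R^b$, provided $-\log p_g(x)$ is finite and convex in $g$.*

The hard target is the empirical distribution of about $2^k$ random points. Addresses shared by many points are too few to describe this sample. An address shared by few points can raise their probabilities only by a limited factor. Each call is therefore fully effective only for $k$ in a window of length about $\log b$, and $q$ windows leave gaps.

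**Corollary 1.** *A head as in Theorem 2 with excess loss at most $R$ has*
$$q\ge\frac d{\big(\sqrt{\log(10d^3b)}+2\sqrt{R+5}\big)^2}.$$
*Conversely, for $b\ge6d$, a seedless autoregressive head of type B has excess loss at most one with $\lceil d/\lfloor\log(b/3d)\rfloor\rceil$ parallel calls.*

Consider type B and $R=1$. The optimal number of calls is $\Theta(d/\log d)$ when $d^2\le b\le d^{O(1)}$. It is $(1+o(1))\,d/\log b$ when $\log d=o(\log b)$ and $\log b=o(d)$. In that range, autoregression is optimal including the constant.

Theorem 2 also limits approximate validity. If a nonnegative head always has mass at most $Z$, dividing by $Z$ shows that (5) holds with $\log Z$ subtracted. Fix $q$ and take $b$ polynomial in $d$. If the positive part of a signed type B head fits every target within one bit, then for some weights it has mass at least $N^{1/(2q+2)-o(1)}$.

### 4.3 The optimal excess loss

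The windows lead to a finite game. One player picks $k\in\{0,\dots,d\}$ and the other picks $t\in\{0,\dots,d\}^q$. For $\gamma\ge0$ define
$$\mathrm{cost}_\gamma(k,t)=\min\Big\{d-k,\ \min_{i:\,t_i\ge k}(t_i-\gamma-k)_+\Big\},$$
where an empty minimum is $+\infty$. The value of the game is
$$G_q(d,\gamma)=\min_{\text{laws of }t}\ \max_k\ \mathbb E\,\mathrm{cost}_\gamma(k,t).$$

**Theorem 3.** *Let $1\le q\le d$ and $b\ge(d+1)^3$. Let $R^*$ be the infimum of the excess loss over valid type B heads with $q$ parallel calls and a visible seed. Then*
$$\big|R^*-G_q(d,\log b)\big|\le5\log(d+1)+8.$$
*The upper bound is achieved by a head that is strictly positive and exactly normalized for every network. Moreover,*
$$G_q(d,\gamma)\le\frac{\big(d-(q-1)\gamma\big)_+^2}{2q(d+\gamma)}.\tag{6}$$

For fixed $q$ and polynomial $b\ge(d+1)^3$, the two theorems give
$$\frac d{2q+2}-O(\log d)\ \le\ R^*\ \le\ \frac d{2q}+O(\log d).$$

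## 5 Examples

Two examples show which assumptions Theorem 2 needs for type B. Both adapt known ideas.

**Sequential calls.** One call can encode $x$, and a second can check that the code decodes to $x$. This is the usual passage from lossless codes to probabilities.

**Proposition 1.** *A valid head with two sequential calls and $(d+1)$-bit outputs has excess loss at most $1+\log(d+1)$.*

**Hidden seeds.** Suppose the network sees a seed only through the addresses, and the mass need only be at most one on average over the seed. The excess loss is now $\sup_\mu\inf_g\mathbb E_s\mathrm{KL}(\mu\|p_{s,g})$. Parallel calls can then check each other, as in the two-prover protocols of Lapidot and Shamir (1991) and Feige and Lovász (1992).

**Proposition 2.** *With a hidden seed, there is a nonnegative head of average mass at most one, with two parallel calls and $O(d^2)$-bit outputs, whose excess loss is at most two.*

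## 6 Related Work

Exact densities are commonly obtained by restricting the network. Examples are masked autoregressive networks (Germain et al., 2015) and squared neural families (Tsuchida et al., 2023). Free-form flows (Draxler et al., 2024a) keep the networks unconstrained and use a reconstruction penalty. Richter-Powell et al. (2022) build conservation laws into networks through differential identities. The upper bound in Corollary 1 is the standard hierarchical factorization (Morin and Bengio, 2005).

Known limits on expressivity concern particular model classes, including planar flows (Kong and Chaudhuri, 2020), coupling flows (Koehler et al., 2021) and volume-preserving flows (Draxler et al., 2024b). Lin et al. (2021) separate autoregressive from energy-based models under complexity assumptions. Our bounds are unconditional and range over all heads of the stated types. We know of no earlier bound relating excess log-loss to the number of calls to an unconstrained network.

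The closest work is on local proof systems (Beyersdorff et al., 2013; Filmus et al., 2023). It asks how many input bits each output of a circuit must read if the range is to be a given set of strings, such as those with a majority of ones. Conditioning on inputs of high degree is standard there and in sampling lower bounds (Viola, 2012), and we borrow it. In our setting a call may return many more than $\log N$ bits, or real numbers, and the quantity to be determined is an approximation error.

Our proofs also use the Caro–Wei random ordering (see Alon and Spencer, 2016), sample compression by Helly's theorem (Calafiore and Campi, 2005), and greedy Borel coloring (Kechris et al., 1999). Prescribing derivatives off a small set is an elementary version of the theorem of Alberti (1991).

## 7 Discussion and limitations

Within the classes studied here, the penalty of Moser Flow cannot be removed by a change of formula while keeping universality and a bounded number of calls. At finite resolution, Theorem 3 gives the cost of removing it.

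The bounds require validity for all networks. They do not cover constrained architectures, or stochastic estimates of a likelihood bound. They are worst-case results, and the targets in Theorem 2 vary at the finest resolution and may need long descriptions. Theorem 1 assumes convexity and bounded context outputs when contexts are present, and we do not know whether these assumptions are necessary. Finally, the head in Theorem 3 uses a seed. The lower bound and Corollary 1 hold without one, but we have not determined the optimal seedless excess loss for intermediate $q$.

# Supplementary Material

## A Proof of Theorem 1

Integrals over $\mathcal M$ are taken with respect to volume. Put $Q=q^2-q+1$, $Y=[0,1]^{rw}$ and
$$E(x,y)=\sup_zF(x,z,y).$$
The function $E$ is lower semicontinuous, with values in $[0,\infty]$.

**Lemma 1.** *If the head (2) is valid, then $\int E(x,y_c(x))\le Q$ for every Borel map $c:\mathbb R^D\to[0,1]^w$.*

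*Proof.* Join $x$ to $x'$ if $\sigma_i(x)=\sigma_j(x')$ for some $i\ne j$. Each point has at most $q(q-1)$ neighbors. By compactness, sets of sufficiently small diameter contain no edge. Partition $\mathcal M$ into finitely many such Borel sets and process them in order. Give each point the least color not used by its already colored neighbors. This uses at most $Q$ colors. The color classes are Borel, since each $\sigma_j^{-1}\sigma_i$ is continuous on a compact domain.

Fix a smooth $c$, a color class $S$, and a Borel function $z(x)$ taking finitely many values. Choose disjoint compact sets $K_1,\dots,K_m\subset S$ of diameter at most $\delta$, on each of which $z$ is constant, covering $S$ up to volume $\delta$. The compact sets $\sigma_i(K_l)$ are pairwise disjoint.

For each $i$ and $l$, take the Taylor polynomial whose value and derivatives at one point of $\sigma_i(K_l)$ are those prescribed by the $i$th part of $z|_{K_l}$. Using cutoffs, choose a smooth $v$ equal to that polynomial near $\sigma_i(K_l)$. Then $|z_v-z|=O(\delta)$ on $\bigcup_lK_l$. Since $F\ge0$, validity gives
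$$\int_{\bigcup_lK_l}F(x,z_v(x),y_c(x))\le1.$$
Let $\delta\to0$ and sum over colors to obtain $\int F(x,z(x),y_c(x))\le Q$.

Now let $z(x)$ maximize $F(x,\cdot,y_c(x))$ over increasing finite subsets of a countable dense set. Monotone convergence proves the lemma for smooth $c$. A Borel $c$ is a limit of smooth maps into the cube, almost everywhere for the sum of the measures $(\tau_l)_*\nu$. Lower semicontinuity and Fatou's lemma complete the proof. ∎

**Lemma 2.** *There is a smooth $\theta:\mathcal M\to\mathbb R$ with the following property. Let $\tau$ be one of the contexts or a constant map, let $h\in L^1(\mathcal M)$, and let $\Psi$ be continuous and 1-periodic with mean zero. Then*
$$\sup_{\chi\text{ Borel},\ |\chi|\le1}\Big|\int\Psi(j\theta)\,h\,\chi(\tau)\Big|\longrightarrow0\qquad(j\to\infty).$$

*Proof.* Take $\theta=\langle\xi,\sigma_1\rangle$. At almost every $x$, the kernel of $D\tau(x)$ is nonzero. The vectors $\xi$ for which $d\theta$ vanishes on this kernel form a proper subspace. By Fubini's theorem, some $\xi$ avoids this subspace for almost every $x$ and each of the finitely many maps $\tau$.

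Near such an $x$, the constant rank theorem gives coordinates $(\theta,a)$ in which $\tau$ depends only on $a$. If $h$ is supported in this chart, the supremum is at most
$$\int\Big|\int\Psi(j\theta)\,\tilde h(\theta,a)\,d\theta\Big|\,da,$$
where $\tilde h$ includes the volume density. This tends to zero by the Riemann–Lebesgue lemma and dominated convergence. Finite sums of such $h$ are dense in $L^1$, and the supremum is always at most $\|\Psi\|_\infty\|h\|_1$. ∎

*Proof of Theorem 1.* The last assertion is Lemma 1.

Fix $\delta>0$. Choose a smooth 1-periodic $\psi$ of mean one with $0<\psi<\Lambda$ and $\int_0^1\psi\log\psi>\log\Lambda-\delta$. Set
$$\rho_j=\frac{\psi(j\theta)}{\int\psi(j\theta)\,\nu},\qquad\mu_j=\rho_j\nu.$$
By Lemma 2 the denominator tends to one, so $\mu_j\le\Lambda\nu$ for large $j$. The same lemma gives $\int\rho_jh\to\int h$ for $h\in L^1$, and $\mathrm{KL}(\mu_j\|\nu)\to\int_0^1\psi\log\psi$.

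Let $f=\log(E/\nu)$. Since
$$\mathrm{KL}(\mu_j\|p_{v,c})\ge\mathrm{KL}(\mu_j\|\nu)-\int f(x,y_c)\,\mu_j,$$
it suffices to prove
$$\limsup_j\ \sup_c\int f(x,y_c)\,\mu_j\le\log Q.\tag{7}$$
If $r=0$, bound $f$ by the integrable function $\log(E/\nu+\varepsilon)$. Jensen's inequality bounds the limit by $\log(Q+\varepsilon)$, which proves (7).

Let $r>0$. Partial maximization preserves concavity, so $f(x,\cdot)$ is concave. Since $F$ is positive and continuous, $f\ge-C_0$ for some $C_0\ge0$. Let $y_0$ be the center of $Y$. Lemma 1 shows that $f(\cdot,y_0)$ is integrable. Concavity at the midpoint of $y$ and $2y_0-y$ gives
$$|f(x,y)|\le B(x):=2|f(x,y_0)|+C_0.$$

Take a smooth probability density $\varphi$ with compact support in the interior of $Y$ and mean $y_0$. For $0<\varepsilon<1$ define
$$f_\varepsilon(x,y)=\int f\big(x,(1-\varepsilon)y+\varepsilon y'\big)\varphi(y')\,dy'.$$
This is concave and smooth in $y$, with first and second derivatives bounded by $C_\varepsilon B(x)$. Concavity of $f$ gives
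$$f(x,y)-2\varepsilon B(x)\le f_\varepsilon(x,y)\le f\big(x,(1-\varepsilon)y+\varepsilon y_0\big).\tag{8}$$
Apply Lemma 1 to $(1-\varepsilon)c+\varepsilon/2$. By (8) and Jensen's inequality,
$$J(c):=\int f_\varepsilon(x,y_c)\,\nu\le\log Q$$
for every Borel $c$.

For $0<\eta<1$, choose a Borel $c^*$ with $J(c^*)\ge\sup J-\eta^2$. Put $\lambda(x)=\nabla_yf_\varepsilon(x,y_{c^*}(x))$, which is integrable. Taylor expansion of $J(c^*+\eta(c-c^*))$ shows that, for every $c$,
$$\int\lambda\cdot(y_c-y_{c^*})\,\nu\le C'_\varepsilon\eta.$$
By Lemma 2, replacing $\nu$ by $\mu_j$ changes this integral by $o(1)$, uniformly in $c$. Concavity now gives, uniformly in $c$,
$$\int f_\varepsilon(x,y_c)\,\mu_j\le\int f_\varepsilon(x,y_{c^*})\,\mu_j+\int\lambda\cdot(y_c-y_{c^*})\,\mu_j\le\log Q+C'_\varepsilon\eta+o(1).$$
By (8), the left side of (7) is at most $\log Q+C'_\varepsilon\eta+2\varepsilon\int B\nu$. Let $\eta\to0$ and then $\varepsilon\to0$. ∎

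## B Proof of Theorem 2

Fix a valid parallel head of type B or C and one value of the seed. Discard unused addresses. Let $\deg a$ be the number of points whose list contains $a$, and put
$$m(a)=\log\frac N{\deg a},\qquad\gamma_1=\log(5dqb).$$
Fix a real $k\in[0,d]$ and let $K=\lceil2^k\rceil$. Call $a$ *heavy* if $m(a)<k-\gamma_1$, and *light* otherwise. Let $m_k(x)$ be the minimum of $d$ and the numbers $m(a)$ over the light addresses of $x$.

Since $\sum_a\deg a\le qN$, there are at most $q2^{k-\gamma_1}$ heavy addresses. An assignment $h$ of their outputs therefore consists of $W$ bits or $W$ real numbers, where
$$W\le K/(5d).\tag{9}$$
Define
$$\Delta(x)=N2^{-m_k(x)},\qquad\pi_h(x)=\frac1{q\Delta(x)}\ \sup_{g\text{ extends }h}p_g(x).$$

**Lemma 3.** *For every $h$, $\sum_x\pi_h(x)\le1$.*

*Proof.* Order $\mathcal X$ uniformly at random. Select $x$ if it precedes every other point with which it shares a light address. There are at most $q(\Delta(x)-1)$ such points, so $x$ is selected with probability at least $1/(q\Delta(x))$.

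Selected points have disjoint sets of light addresses. A single extension of $h$ can therefore approach all their suprema at once. By validity and nonnegativity, these suprema sum to at most one. Take expectations. ∎

**Lemma 4.** *Let $X_1,\dots,X_K$ be independent and uniform on $\mathcal X$. For every fixed nonempty finite set $H$ of heavy assignments,*
$$\mathbb E\max_{h\in H}\frac1K\sum_{j=1}^K\log_+\big(N\pi_h(X_j)\big)\le3.$$

*Proof.* Write $S(h)=\prod_j(1+N\pi_h(X_j))$. For fixed $h$, Lemma 3 gives $\mathbb ES(h)\le2^K$. In type B we have $|H|\le2^W$. Jensen's inequality then gives $\mathbb E\max_h\log S(h)\le K+W\le2K$, which suffices.

In type C, the function $h\mapsto\pi_h(x)$ is quasi-concave, because its strict superlevel sets are projections of convex sets. For $\ell\in\{0,\dots,d\}$ let
$$C(x,\ell)=\operatorname{conv}\{h\in H:N\pi_h(x)\ge2^\ell\}\subset\mathbb R^W.$$
This set is compact, and $N\pi_h(x)\ge2^\ell$ throughout it.

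A *description* $\alpha$ is a list of at most $W$ pairs $(j,\ell)$. Let $h_\alpha$ be the point of least norm in the intersection of the corresponding sets $C(X_j,\ell)$. Put $h_\alpha=0$ if the list or the intersection is empty. There are at most $(K(d+1)+1)^W\le8^{dW}$ descriptions. Each $h_\alpha$ depends on at most $W$ samples. Conditioning on these and using Lemma 3,
$$\mathbb ES(h_\alpha)\le(1+N)^W2^K\le4^{dW}2^K.$$
Jensen's inequality and (9) give
$$\mathbb E\max_\alpha\log S(h_\alpha)\le K+5dW\le2K.\tag{10}$$

Now fix the sample and $h\in H$. For each $j$ with $N\pi_h(X_j)\ge1$, put $\ell_j=\lfloor\log(N\pi_h(X_j))\rfloor$. The sets $C(X_j,\ell_j)$ all contain $h$. Let $h'$ be the point of least norm in their intersection, or zero if there is no such $j$. Then
$$\sum_j\log_+\big(N\pi_h(X_j)\big)\le K+\log S(h').$$
It remains to show that $h'$ has a description. If $h'=0$, use the empty list. Otherwise, add the open ball $\{|z|<|h'|\}$ to the family, making its intersection empty. By Helly's theorem, some subfamily of at most $W+1$ members has empty intersection, and it must include the ball. Hence $h'$ is the point of least norm in the intersection of at most $W$ of the original sets. Now (10) completes the proof. ∎

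**Lemma 5.** *Let $\mu$ be the empirical distribution of $X_1,\dots,X_K$. Then*
$$\mathbb E\inf_g\mathrm{KL}(\mu\|p_g)\ge\frac1N\sum_x\big(m_k(x)-k-\log q\big)_+-5.$$

*Proof.* Let $g$ have heavy part $h$. Since $\log_+z\le z$, validity gives $\mathbb E_\mu\log_+(p_g/\mu)\le1$. Therefore
$$\mathrm{KL}(\mu\|p_g)\ge\mathbb E_\mu\log_+(\mu/p_g)-1.$$
We have $\mu(X_j)\ge2^{-k-1}$ and $p_g(x)\le q\,2^{-m_k(x)}N\pi_h(x)$. It follows that
$$\mathrm{KL}(\mu\|p_g)\ge\frac1K\sum_j\Big[\big(m_k(X_j)-k-\log q\big)_+-\log_+\big(N\pi_h(X_j)\big)\Big]-2.$$
There are finitely many possible samples. Choose a nearly optimal $g$ for each, and let $H$ consist of their heavy parts. Take expectations, apply Lemma 4, and let the optimization error tend to zero. ∎

*Proof of Theorem 2.* Draw $k$ uniformly from $[0,d]$. Fix $x$, and remove from $[0,d]$ the intervals
$$\big[m(a_i(x))-\log q,\ m(a_i(x))+\gamma_1\big]\quad(1\le i\le q),\qquad[d-\log q,\ d].$$
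At most $q+1$ intervals remain. Their total length is at least
$$d-q(\gamma_1+\log q)-\log q\ \ge\ d-q\log(10dq^2b).$$
On each remaining interval, $(m_k(x)-k-\log q)_+$ is the distance from $k$ to the right endpoint. Its integral there is half the squared length. By Cauchy–Schwarz,
$$\frac1d\int_0^d\big(m_k(x)-k-\log q\big)_+\,dk\ge\frac{\big(d-q\log(10dq^2b)\big)_+^2}{2(q+1)d}.$$
The law of the target does not depend on the seed. Averaging Lemma 5 over $k$ and the seed proves (5).

Finally, consider sequential calls and a finite convex loss $L(g)=-\log p_g(x)$. Let $A$ be the set of addresses called for $x$ when the table is zero. If a table $z$ vanishes on $A$, then $L(tz)=L(0)$ for all real $t$. For any $g$ and $0<\varepsilon<1$, convexity gives
$$L(g+z)\le(1-\varepsilon)L\big(g/(1-\varepsilon)\big)+\varepsilon L(0).$$
Finite convex functions are continuous, so $L(g+z)\le L(g)$. Applying this also to $g+z$ and $-z$ gives equality. Thus $p_g(x)$ depends only on $g|_A$, and the head is a parallel head of type C. ∎

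## C Other proofs

We use two elementary facts.

**Rounding.** Let $\mu$ be a probability vector on $B$ symbols and let $T>B$ be an integer. There is a probability vector $\mu'\ge(1-B/T)\mu$ whose entries are multiples of $1/T$. To obtain it, start from $\lceil(T-B)\mu\rceil/T$ and add the missing mass to one entry. With $B=N$ and $T=N^2$, the flux representing $\mu'$ in (4) consists of multiples of $N^{-2}$ in $[-1,1]$. This proves the claim made there.

**Classes.** For a target $\mu$ on $\mathcal X$, define the class of $x$ by
$$k(x)=\min\{d,\lceil\log(1/\mu(x))\rceil\}.$$
Class $k$ has at most $2^k$ points, each of mass at most $2^{1-k}$.

*Proof of Corollary 1.* The lower bound is trivial if $q>d$. Otherwise put $\Gamma=\log(10d^3b)$ and $L=d/q$. Theorem 2 gives $(L-\Gamma)_+^2\le4(R+5)L$. Hence $\sqrt L\le\sqrt\Gamma+2\sqrt{R+5}$.

For the upper bound, split the $d$ bits into blocks of at most $\beta=\min\{d,\lfloor\log(b/3d)\rfloor\}$ bits. Make one call for each block, with the preceding bits as its address. The answer is the conditional law of the block, rounded with $T=2d2^\beta$. It fits in $3d2^\beta\le b$ bits. Interpret malformed answers as the uniform law. The product of the conditionals is always normalized. With the rounded conditionals of $\mu$, it is at least $(1-\frac1{2d})^d\mu\ge\mu/2$. ∎

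*Proof of Theorem 3.* The cost is 1-Lipschitz in $\gamma$.

*Lower bound.* Fix a head, a seed and a point $x$. In the notation of Supplementary B, put
$$t_i=\min\{d,\lfloor m(a_i(x))+\gamma_1\rfloor\}.$$
For integer $k$, each light address satisfies $t_i\ge k$ and $t_i-\gamma_1\le m(a_i(x))$. Hence $(m_k(x)-k)_+\ge\mathrm{cost}_{\gamma_1}(k,t)$, and
$$\big(m_k(x)-k-\log q\big)_+\ge\mathrm{cost}_{\log b}(k,t)-\log(5dq^2).$$
By the finite minimax theorem, some law of $k$ gives expected cost at least $G_q(d,\log b)$ against every $t$. Averaging Lemma 5 with this law gives
$$R^*\ge G_q(d,\log b)-\log(5dq^2)-5,$$
which suffices because $q\le d$.

*Upper bound.* Put $\gamma'=\lfloor\log(b/(d+1)^3)\rfloor$ and $B=d2^{\gamma'}$. The seed consists of $t$, drawn from an optimal law for $G_q(d,\log b)$, and an independent uniform permutation of $\mathcal X=\{0,1\}^d$.

Let $m_i=(t_i-\gamma')_+$. The first $m_i$ bits of the permuted point divide $\mathcal X$ into $2^{m_i}$ buckets. The address of call $i$ consists of $i$ and the bucket containing $x$.

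Each output is read as $d+1$ lists of at most $B$ points, which takes $(d+1)^2B\le b$ bits. A list defines the uniform law on those of its points that lie in the bucket, or on the whole bucket if there are none. Let $w_i(x)$ be the average of these $d+1$ laws at $x$, and set
$$p_g(x)=\frac1{q+1}\Big(2^{-d}+\sum_{i=1}^q2^{-m_i}w_i(x)\Big).$$
This is positive and sums to one for every table.

Given $\mu$, store in list $k$ all points of class $k$ in the bucket, provided there are at most $B$. Otherwise leave it empty. Condition on $t$, and fix $x$ with $\mu(x)>0$ and class $k$. The uniform term always gives
$$\log\frac{\mu(x)}{p_g(x)}\le d-k+1+\log(q+1).\tag{11}$$
Suppose $t_i\ge k$. Let $Z$ count the points of class $k$ in the bucket of $x$ for call $i$. Then $\mathbb E(Z-1)\le2^{k-m_i}\le2^{\gamma'}$. The inequalities of Markov and Jensen give
$$\Pr(Z>B)\le1/d,\qquad\mathbb E\log Z\le1+(k-m_i)_+.$$
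Using the list when $Z\le B$, and (11) otherwise,
$$\log\frac{\mu(x)}{p_g(x)}\le1-k+m_i+\log Z+\log\big((q+1)(d+1)\big)+d\,\mathbf 1_{Z>B}.$$
The expectation is at most $(t_i-\gamma'-k)_++3+2\log(d+1)$. Take the best of these bounds and (11), then average over $t$ and $x\sim\mu$. Since $\log b-\gamma'\le1+3\log(d+1)$, the excess loss is at most
$$G_q(d,\log b)+5\log(d+1)+4.$$

*Proof of (6).* Let $L=(d+\gamma)/q$, draw $U$ uniformly from $[0,L)$, and put $t_i=\min\{d,\lfloor U+(i-1)L\rfloor\}$. Given $k$, let $y$ be the first point of $U+L\mathbb Z$ with $y\ge k$. Then $y-k$ is uniform on $[0,L)$.

Either $y=U+(i-1)L$ for some $1\le i\le q$, or $y\ge d+\gamma$. In both cases $\mathrm{cost}_\gamma(k,t)\le(y-k-\gamma)_+$. The mean of the right side is $(L-\gamma)_+^2/(2L)$, which is (6). ∎

*Proof of Proposition 1.* The first call, at $x$, returns a pair $(k,j)$ with $0\le k\le d$ and $0\le j<2^k$. There are fewer than $2^{d+1}$ pairs. The second call, at a separate address labeled $(k,j)$, returns a point. Set $p_g(x)=2^{-k}/(d+1)$ if this point is $x$, and zero otherwise.

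Each pair contributes to at most one point, so the head is valid. Given $\mu$, assign distinct pairs $(k,j)$ to the points of class $k$. Then $p_g\ge\mu/(2(d+1))$. ∎

*Proof of Proposition 2.* Choose a prime $P$ between $2dN^3$ and $4dN^3$. The seed has an independent uniform coordinate $s_w\in\mathbb F_P$ for each binary word $w$ of length less than $d$. Write $w\prec x$ if $w$ is a prefix of $x$.

The first call has address $s$ and returns $A\in\mathbb F_P$. The second has address $(x,(s_w)_{w\not\prec x})$ and returns field elements $\alpha$ and $(\lambda_w)_{w\prec x}$. Accept $x$ if
$$A=\alpha+\sum_{w\prec x}\lambda_ws_w.\tag{12}$$
Represent $\lambda_w$ in $\{0,\dots,P-1\}$, and read $\lambda_w/(P-1)$ as the conditional probability of a one after $w$. The head outputs half the resulting autoregressive probability of $x$ if it accepts, and zero otherwise.

Fix two points and a common prefix $w$, and condition on all seed coordinates except $s_w$. The second answers for both points are then fixed. If they disagree on $\lambda_w$, the two right sides of (12) agree for at most one value of $s_w$.

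So, except with probability $dN^2/P$, all accepted points use a single table of conditionals, and their outputs sum to at most $1/2$. The sum is always at most $N/2$. Its mean is therefore at most one.

Given $\mu$, let the $\lambda_w$ encode its conditionals, rounded with $T=P-1\ge4d$. Answer with $A=\sum_w\lambda_ws_w$ and $\alpha=\sum_{w\not\prec x}\lambda_ws_w$. Every point is accepted, and $p_{s,g}\ge\mu/4$. ∎
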